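\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf On the Value of Convex Structural Information in Reinforcement Learning: A Characterization by the Star Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based reinforcement learning (RL) can use prior knowledge about the dynamics to learn from less data. Existing general guarantees measure this knowledge by the product of an exploration dimension and the log covering number of the model class. We show that for convex knowledge a single quantity suffices: the scale-sensitive star number $\st$ of the set of admissible transition laws. In any system with horizon $H$ and $A$ actions driven by these laws, an $\epsilon$-optimal policy can be learned from $\widetilde O(H^4\st\log A/\epsilon^2)$ episodes of online interaction. The bound involves no covering number, no eluder dimension and no count of states. Conversely, for every class there is a system that needs $\Omega(\st)$ episodes, and $\Omega(\st/\epsilon^2)$ episodes if the class is convex and its noise is nondegenerate. For a union of $M$ convex sets the bound grows with $\log M$, and this cannot be avoided. We illustrate the results on feedback graphs, inventory control with censored demand, linear models and pricing under a monotone demand curve. The results are statistical, and we make no claim of computational efficiency.
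\end{abstract}

\section{INTRODUCTION}

Model-based reinforcement learning (RL) is often applied to systems whose workings are largely understood, such as queues, inventories and pricing platforms. The unknown part of such a system is a random mechanism inside it. Even that mechanism is seldom arbitrary: its parameters may be shared between states, its response may be monotone, or one observation may reveal what another would have been.

Shen et al.~\cite{shen} asked how much data this kind of grey-box knowledge saves. They bounded the error of planning over a parametric model in terms of the number of samples collected about each parameter. This leaves open how the samples should be collected, how to treat knowledge that is not parametric, and which property of the knowledge determines the cost. The aim of this paper is to \textit{identify one quantity that governs, from above and below, the sample complexity of online RL under any convex structural information}. Convexity is a common property. It holds whenever the knowledge consists of linear equalities and inequalities among transition probabilities, however many there are.

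\subsection*{Related Work}

Without structure, the sample complexity under a generative model is well understood \cite{azar,zurek}. Sharp rates have also been sought for one structure at a time, including linear mixture and linear Markov decision processes (MDPs) \cite{zhou,he}, Sobolev kernels \cite{hu}, exogenous inputs \cite{wan} and feedback graphs \cite{dann}.

For a general model class, the regret bounds of \cite{osband,ayoub,wang} over $K$ episodes have the form $\sqrt{d_E K\log\mathcal N}$, up to horizon and logarithmic factors. Here $d_E$ is an eluder dimension and $\mathcal N$ is a covering number of the class. Either factor can be very large for an easy problem. The decision-estimation coefficient \cite{dec} gives both upper and lower bounds, but they differ by an estimation term such as $\log \mathcal N$. If the set of \emph{trajectory} laws is convex, this term can be replaced by the log size of the policy class or a fractional version of it \cite{dec,adv,frac}; see \cite{hybrid} for intermediate aggregations of models. That does not settle the present question. A convex set of transition laws does not give a convex set of trajectory laws, and the log size of the policy class grows linearly with the number of states.

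The star number was introduced for active learning by Hanneke and Yang \cite{hy}. Foster et al.~\cite{frsx} gave a scale-sensitive version, which we adapt, and showed that it can be arbitrarily smaller than the eluder dimension. For bandits, \cite{dec} bounds the decision-estimation coefficient in terms of its square. Our results go beyond this literature in three ways.

(1) For every convex class we prove an online regret bound of order $\sqrt{\st K}$, with no estimation term other than $H\log A$ (Theorem~\ref{thm:upper}). To our knowledge, this is the first such guarantee for general classes of transition laws. It needs no simulator.

(2) We prove a lower bound in terms of the same quantity for each individual class (Theorem~\ref{thm:lower}). The worst case is taken over the known system that surrounds the unknown mechanism, just as the VC dimension describes a hypothesis class in the worst case over input distributions.

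(3) New bounds for particular structures follow from short computations. For example, the regret under a directed feedback graph is governed by its independence number. The upper bound of \cite{dann} uses the size of the largest acyclic subgraph, which can be as large as the graph when the independence number is one.

Several of our tools have earlier sources. We charge Bayesian regret to information gain, following Russo and Van Roy \cite{rvr}, and pass to the worst case by minimax duality, as in \cite{bubeck,ls,bongole}. We act according to the posterior probability that an action is optimal, using a history-dependent form of the rule in \cite{vapor}. We also use leave-one-out symmetry in the manner of \cite{hlw}. The new ingredients are a potential that measures only whether a given history is consistent with the optimal policy, and an order of reading the data under which all histories in a batch share one reference model.

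\section{Preliminaries}

\textbf{Notations:} Logarithms are natural and $[n]=\{1,\dots,n\}$. The symbol $\widetilde O$ hides logarithms of the displayed quantities. Terms with zero weight are omitted from sums.

We describe the unknown mechanism and the known system separately. Let $\mathcal X$, $\mathcal Y$ and $\mathcal W$ be finite sets of arbitrary size. A \emph{model} $P$ assigns to each \emph{input} $x\in\mathcal X$ a distribution $P_x$ of an \emph{observation} $(y,w)\in\mathcal Y\times\mathcal W$. The \emph{outcome} $y$ drives the system, and its marginal law is written $P_x(y)$. The component $w$ is side information, which is absent if $|\mathcal W|=1$. For two models, define
\[
d_x(P,Q):=\frac12\sum_y|P_x(y)-Q_x(y)|,\qquad
D_x^2(P,Q):=\sum_{y,w}\Big(\sqrt{P_x(y,w)}-\sqrt{Q_x(y,w)}\Big)^2 .
\]
These are the total variation distance between outcomes and the squared Hellinger distance between observations. We use the standard facts that $d_x^2\le D_x^2\le\min\{2,\KL(P_x\|Q_x)\}$, that $D_x^2$ is convex in each argument, and that $D_x^2\le 2d_x$ when there is no side information.

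A \emph{system} has a horizon $H$, a set of $A\ge2$ actions, an input map $x(\cdot)$ and a return function $R$. Let $\cH_h$ be the set of \emph{histories} $u=(a_1,y_1,\dots,y_{h-1},a_h)$. At step $h$ of an episode, the agent chooses $a_h$, which completes a history $u_h\in\cH_h$. It then sees a fresh draw $(y_h,w_h)\sim P_{x(u_h)}$. The \emph{trajectory} $\tau=(u_H,y_H)$ earns the return $R(\tau)\in[0,1]$.

An MDP with a fixed initial state is the special case in which the input is the current state-action pair and the outcome is the next state. Random rewards can be included in the outcome. A random initial state is the outcome of one extra step. Known randomness corresponds to inputs on which all admissible models agree.

A policy $\pi$ chooses each action, possibly at random, from the earlier actions and outcomes. For $u\in\cH_h$ with prefixes $u_i$, put
\[
L_P(u):=\prod_{i<h}P_{x(u_i)}(y_i),\qquad \pi[u]:=\prod_{i\le h}\pi(a_i\mid a_1,y_1,\dots,y_{i-1}).
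\]
The history $u$ then occurs with probability $L_P(u)\pi[u]$. We write $V_P^\pi$ for the expected return and $V_P^*$ for its maximum, and we fix a deterministic optimal policy $\pi_P$ for each $P$. When $P$ is known, side information cannot increase the return, since it is independent of future draws given the history.

\section{Problem Formulation}

The learner knows the system and a set $\cP$ of models that contains the true model $P$. The set $\cP$ is the structural information. Before each of $K$ episodes, the learner selects a policy using all observations from earlier episodes. Its regret is
\[
\mathrm{Reg}_P(K):=KV_P^*-\E\sum_{k=1}^K R(\tau_k).
\]
A policy $\pi$ is $\epsilon$-optimal if $V_P^\pi\ge V_P^*-\epsilon$.

\begin{assumption}\label{as:convex}
The set $\cP$ is a union of convex sets $\cP_1,\dots,\cP_M$, where models are mixed input by input.
\end{assumption}

The main case is $M=1$. Larger values of $M$ describe a structure that is known only to be one of $M$ candidates, and every finite class qualifies with $M=|\cP|$. For each $P\in\cP$ we fix an index $c(P)$ with $P\in\cP_{c(P)}$, and we set
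\[
\Lambda:=H\log A+\log M .
\]

\begin{definition}
Let $\eta\ge0$. An \emph{$\eta$-star} of size $n$ consists of a center $\bar P$ in the convex hull of $\cP$, inputs $x_1,\dots,x_n$ and models $P^1,\dots,P^n\in\cP$ such that, for every $j\in[n]$,
\[
t_j:=d_{x_j}(P^j,\bar P)>\eta\qquad\text{and}\qquad\sum_{l\ne j}D^2_{x_l}(P^j,\bar P)\le t_j^2 .
\]
The \emph{star number} $\st(\eta)$ is the largest size of an $\eta$-star, or $1$ if there is none.
\end{definition}

In words, each $P^j$ changes the outcome at its own input and is hard to detect at all the other inputs together. An input can occur at most twice in a star, so $\st(\eta)$ is finite. The star number depends on $\cP$ only, and not on the system.

\section{Learning via Convex Structure and Sample Complexity Analysis}

In this section, we construct a learner for an arbitrary prior, remove the prior, and then prove the lower bound. Assumption~\ref{as:convex} is in force until Theorem~\ref{thm:lower}. We fix $\eta\ge 0$ and write $\st=\st(\eta)$.

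A \emph{belief} $\nu$ is a finitely supported distribution on $\cP$. For a history $u$ and $c\in[M]$, define
\[
L_\nu(u):=\sum_P\nu(P)L_P(u),\qquad
\rho_\nu(u,c):=\sum_{P:\,c(P)=c}\nu(P)L_P(u)\pi_P[u].
\]
Let $\rho_\nu(u):=\sum_c\rho_\nu(u,c)$ and $\rho_\nu(c\mid u):=\rho_\nu(u,c)/\rho_\nu(u)$. Thus $\rho_\nu$ describes the trajectory of an informed agent, who is told $P\sim\nu$ and runs $\pi_P$. The \emph{imitation policy} $\pi_\nu$ draws each action from its conditional law under $\rho_\nu$ given the past. It acts uniformly after a past of probability zero.

To each history we attach two kinds of posterior mean model:
\[
\bar P^{\nu,u}:=\frac{\sum_P\nu(P)L_P(u)\,P}{L_\nu(u)},\qquad
P^{\nu,u,c}:=\frac{\sum_{P:\,c(P)=c}\nu(P)L_P(u)\pi_P[u]\,P}{\rho_\nu(u,c)} .
\]
The first conditions on the outcomes in $u$. The second conditions also on $c(P)=c$ and on the event that the actions in $u$ are those of $\pi_P$. Convexity gives $P^{\nu,u,c}\in\cP_c$, and the upper bound uses convexity nowhere else. Finally, define
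\begin{align*}
\Phi_h(\nu)&:=\sum_{u\in\cH_h}\sum_c\rho_\nu(u,c)\log\frac{L_\nu(u)}{\rho_\nu(u,c)},\\
\Psi(\nu)&:=-\sum_{u\in\cH_H}\rho_\nu(u)\log\pi_\nu[u],\qquad
\Delta(\nu,\pi):=\sum_{u\in\cH_H}\rho_\nu(u)\log\frac{\pi_\nu[u]}{\pi[u]} .
\end{align*}

Lemma~\ref{lem:star} shows that alternatives which matter at their own inputs must, on average, be visible at other inputs. Lemma~\ref{lem:potential} bounds the total amount of information there is to learn.

\begin{lemma}\label{lem:star}
Let $n\ge2$ and let $\bar P$ lie in the convex hull of $\cP$. For $j\in[n]$, let $x_j\in\mathcal X$ and $P^j\in\cP\cup\{\bar P\}$. Put $t_j=d_{x_j}(P^j,\bar P)$ and $\sigma_j=\sum_{l\ne j}D^2_{x_l}(P^j,\bar P)$. Then
\[
\sum_jt_j\le n\eta+\st+\Big(6\,\st\log n\sum_j\sigma_j\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The indices with $t_j\le\eta$ contribute at most $n\eta$, and all other indices have $P^j\in\cP$. Those with $t_j>\eta$ and $\sigma_j\le t_j^2$ form an $\eta$-star, so they contribute at most $\st$. Let $J$ be the set of remaining indices, and put $r_j=t_j^2/\sigma_j\in(0,1)$ for $j\in J$.

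For $r\in(0,1)$, let $n_r$ be the number of $j\in J$ with $r_j\ge r$. Select each of these indices independently with probability $r/2$. Given that $j$ is selected, the sum of $D^2_{x_l}(P^j,\bar P)$ over the other selected $l$ has mean at most $r\sigma_j/2\le t_j^2/2$. By Markov's inequality, this sum is at most $t_j^2$ with probability at least $1/2$. The selected indices for which this happens form an $\eta$-star. Taking expectations gives $n_rr/4\le\st$. Hence
\[
\sum_{j\in J}r_j=\int_0^1n_r\,dr\le\int_0^1\min\{n,4\st/r\}\,dr\le1+4\st\log n\le6\st\log n .
\]
By the Cauchy--Schwarz inequality, $\sum_{j\in J}t_j\le(\sum_{j\in J}r_j)^{1/2}(\sum_j\sigma_j)^{1/2}$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:potential}
The following hold for every belief $\nu$ and every $h\in[H]$.
\begin{enumerate}
\item[(a)] The function $\Phi_h$ is concave, and $0\le\Phi_h\le\Lambda$.
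\item[(b)] Fix an input $x$. If $P\sim\nu$ and $\nu'$ is the posterior after one observation from $P_x$, then
\[
\Phi_h(\nu)-\E\Phi_h(\nu')=\sum_{u\in\cH_h}\sum_c\rho_\nu(u,c)\,\KL\big(P_x^{\nu,u,c}\,\big\|\,\bar P_x^{\nu,u}\big).
\]
\item[(c)] We have $0\le\Psi\le\Lambda$ and $\Delta\ge0$. If $\nu'$ is a random belief with mean $\nu$, then $\E\Delta(\nu',\pi_\nu)=\Psi(\nu)-\E\Psi(\nu')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $(p,q)\mapsto p\log(q/p)$ is concave, and $\rho_\nu$ and $L_\nu$ are linear in $\nu$. Nonnegativity follows from $\rho_\nu(u,c)\le L_\nu(u)$. For each fixed sequence of actions, $L_\nu(u)$ sums to one over the outcomes in $u$. The weights $\rho_\nu(u,c)$ also sum to one, so Jensen's inequality gives
\[
\Phi_h(\nu)\le\log\sum_{u\in\cH_h}\sum_cL_\nu(u)=\log(MA^h)\le\Lambda .
\]

(b) Let $p(o)$ be the probability of the observation $o=(y,w)$. After $o$ is seen, Bayes' rule gives
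\[
p(o)\rho_{\nu'}(u,c)=\rho_\nu(u,c)P_x^{\nu,u,c}(o),\qquad p(o)L_{\nu'}(u)=L_\nu(u)\bar P_x^{\nu,u}(o).
\]
Therefore
\[
\E\Phi_h(\nu')=\sum_{u,c}\rho_\nu(u,c)\sum_oP_x^{\nu,u,c}(o)\bigg[\log\frac{L_\nu(u)}{\rho_\nu(u,c)}-\log\frac{P_x^{\nu,u,c}(o)}{\bar P_x^{\nu,u}(o)}\bigg],
\]
which is the claimed identity.

(c) The quantity $\Psi$ is a sum of $H$ conditional entropies of actions, and $\Delta$ is a sum of $H$ conditional KL divergences. This gives the bounds. The identity follows from $\E\rho_{\nu'}=\rho_\nu$ and
\[
\Delta(\nu',\pi_\nu)=-\Psi(\nu')-\sum_{u\in\cH_H}\rho_{\nu'}(u)\log\pi_\nu[u].\qedhere
\]
\end{proof}

Next, we bound the loss of the imitation policy in terms of histories generated by another policy $\pi$. Later, $\pi$ will be the policy that collected the data. Define
\[
e_h(\nu,\pi):=\sum_{u\in\cH_h}\sum_c\min\big\{\rho_\nu(u),\,L_\nu(u)\pi[u]\big\}\,\rho_\nu(c\mid u)\;d_{x(u)}\big(P^{\nu,u,c},\bar P^{\nu,u}\big).
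\]

\begin{lemma}\label{lem:imitate}
For every belief $\nu$ and every policy $\pi$,
\[
\sum_P\nu(P)\big(V_P^*-V_P^{\pi_\nu}\big)\le\Delta(\nu,\pi)+8\sum_{h=1}^He_h(\nu,\pi).
\]
\end{lemma}

\begin{proof}
We may assume that $\Delta(\nu,\pi)<\infty$. Let $q$ be the law of the trajectory when $P\sim\nu$ and $\pi_\nu$ is run, so that $q(u)=L_\nu(u)\pi_\nu[u]$. The left side equals $\E_{\rho_\nu}R-\E_qR$. It is therefore at most the probability that the two trajectories differ, under any coupling.

Both laws choose actions by $\pi_\nu$. After a history $u$, the next outcome is drawn from $\sum_c\rho_\nu(c\mid u)P^{\nu,u,c}_{x(u)}$ under $\rho_\nu$, and from $\bar P^{\nu,u}_{x(u)}$ under $q$. While the two trajectories agree, give them the same action and couple their outcomes maximally. Given a common history $u$, they then separate with probability at most $\sum_c\rho_\nu(c\mid u)\,d_{x(u)}(P^{\nu,u,c},\bar P^{\nu,u})$.

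Call $u$ \emph{covered} if $\pi_\nu[u]\le8\pi[u]$. Both trajectories reach a given covered $u$ with probability at most
\[
\min\{\rho_\nu(u),q(u)\}\le8\min\{\rho_\nu(u),L_\nu(u)\pi[u]\}.
\]
So separation at a covered history has probability at most $8\sum_he_h(\nu,\pi)$.

It remains to bound the probability that the trajectory with law $\rho_\nu$ has an uncovered prefix. Under $\rho_\nu$, the process $X_h=\pi[u_h]/\pi_\nu[u_h]$, with $X_0=1$, is a supermartingale, and $-\log X_h$ is a submartingale. Let $\zeta$ be the first $h$ with $X_h<1/8$, or $H$ if there is none. The function $v-1-\log v$ is nonnegative, and it exceeds $1$ for $v<1/8$. By optional stopping,
\[
\Pr(X_\zeta<1/8)\le\E[X_\zeta-1-\log X_\zeta]\le\E[-\log X_H]=\Delta(\nu,\pi).\qedhere
\]
\end{proof}

We now describe the learner for a prior belief $\nu_0$. It has an integer parameter $B\ge1$. It draws indices $I_1,I_2,\dots$ independently and uniformly from $[B]$ in advance, and starts from $\pi^1=\pi_{\nu_0}$. Round $n=1,2,\dots$ has three parts.
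\begin{enumerate}
\item \emph{Collect.} Run $\pi^n$ for $2BH$ episodes, divided into $H$ groups of $2B$. From each episode in group $h$, keep only the history $u_h$ and the observation $(y_h,w_h)$ that follows it.
\item \emph{Read.} For $i\in[B+1]$, let the \emph{view} $\cF_{n,i}$ consist of $\cF_{n-1,B+1}$, all histories kept in round $n$, and the first $i-1$ kept observations of each group. The view $\cF_{0,B+1}$ holds only the indices $I_1,I_2,\dots$. Let $\nu_{n,i}$ be the posterior of $P$ given $\cF_{n,i}$.
\item \emph{Plan.} Let $\pi^{n+1}$ be the imitation policy of $\nu_{n,I_n}$.
\end{enumerate}
Until the prior is removed, expectations include the draw $P\sim\nu_0$. The views are increasing, so the posteriors form a martingale. By Lemma~\ref{lem:potential}, $\E\Phi_h$ and $\E\Psi$ are nonincreasing along them. In particular, the numbers
\[
\delta_{n,i,h}:=\E\Phi_h(\nu_{n,i})-\E\Phi_h(\nu_{n,i+1}),\qquad i\in[B],
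\]
are nonnegative, and $\sum_{n,i}\delta_{n,i,h}\le\Lambda$ for each $h$.

The difficulty in bounding $e_h$ is that the reference model $\bar P^{\nu,u}$ varies with $u$, while a star needs a single center. Reading the histories before their observations removes this difficulty.

\begin{lemma}\label{lem:key}
For every round $n$, every $i\in[B]$ and every $h\in[H]$,
\[
\E\,e_h(\nu_{n,i},\pi^n)\le\eta+\frac{\st}{B}+\sqrt{6\,\st\log(B+1)\,\delta_{n,i,h}} .
\]
\end{lemma}

\begin{proof}
Let $u^1,\dots,u^B$ be the histories numbered $i,\dots,i+B-1$ in group $h$. The observations that follow them are not in $\cF_{n,i}$. Let $\mathcal G$ be the rest of that view, and note that it determines $\pi^n$. For the analysis only, draw one more history $u^0\in\cH_h$ by running $\pi^n$ in $P$. Given $P$ and $\mathcal G$, the histories $u^0,\dots,u^B$ are independent, each with law $L_P(u)\pi^n[u]$.

For $0\le j\le B$, let $\nu^j$ be the posterior given $\mathcal G$ and all of these histories except $u^j$:
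\[
\nu^j(P)\propto\Pr(P\mid\mathcal G)\prod_{l\ne j}L_P(u^l).
\]
Then $\nu^0=\nu_{n,i}$, which we abbreviate to $\nu$. Reweighting $\nu^j$ by $L_P(u^j)$ restores the missing factor. Hence the model $\bar P:=\bar P^{\nu^j,u^j}$ is the same for every $j$.

Independently for each $j$, define a random model $P^j$. For each $c\in[M]$, set $P^j=P^{\nu^j,u^j,c}$ with probability
\[
\min\Big\{1,\frac{\rho_{\nu^j}(u^j)}{L_{\nu^j}(u^j)\pi^n[u^j]}\Big\}\,\rho_{\nu^j}(c\mid u^j),
\]
and with the remaining probability set $P^j=\bar P$. Put $x_j=x(u^j)$. The pairs $(x_j,P^j)$ are exchangeable jointly with $\bar P$, and $P^j\in\cP\cup\{\bar P\}$. Apply Lemma~\ref{lem:star} to these $B+1$ pairs, take expectations, and divide by $B+1$. Symmetry and Jensen's inequality give
\begin{equation}\label{eq:sym}
\E\,d_{x_0}(P^0,\bar P)\le\eta+\frac{\st}{B}+\sqrt{6\,\st\log(B+1)\;\E D^2_{x_1}(P^0,\bar P)} .
\end{equation}

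Given $\cF_{n,i}$, the history $u^0$ has law $L_\nu(u)\pi^n[u]$. So the conditional probability that $u^0=u$ and that the index $c$ is chosen for $P^0$ equals
\[
\min\{\rho_\nu(u),L_\nu(u)\pi^n[u]\}\,\rho_\nu(c\mid u).
\]
On this event, $P^0=P^{\nu,u,c}$ and $\bar P=\bar P^{\nu,u}$. It follows that the left side of \eqref{eq:sym} equals $\E\,e_h(\nu,\pi^n)$. The same probability is at most $\rho_\nu(u,c)$, and $x_1$ is determined by $\cF_{n,i}$. Thus
\begin{equation}\label{eq:info}
\E D^2_{x_1}(P^0,\bar P)\le\E\sum_{u,c}\rho_\nu(u,c)\,\KL\big(P^{\nu,u,c}_{x_1}\,\big\|\,\bar P^{\nu,u}_{x_1}\big).
\end{equation}
Given $P$ and $\cF_{n,i}$, the observation that follows $u^1$ has law $P_{x_1}$. Let $\nu'$ be the posterior after adding it to the view. By Lemma~\ref{lem:potential}(b), the right side of \eqref{eq:info} equals $\E\Phi_h(\nu)-\E\Phi_h(\nu')$. This observation belongs to $\cF_{n,i+1}$, so concavity gives $\E\Phi_h(\nu')\ge\E\Phi_h(\nu_{n,i+1})$. The right side of \eqref{eq:info} is therefore at most $\delta_{n,i,h}$, and the claim follows from \eqref{eq:sym}.
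\end{proof}

These lemmas combine to give the main result.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as:convex} holds. For every system, every $K\ge1$ and every $\eta\ge0$, there is a learner such that, for all $P\in\cP$,
\begin{equation}\label{eq:main}
\mathrm{Reg}_P(K)\le8H\eta K+50\sqrt{H^3\,\st(\eta)\,(H\log A+\log M)\,K\log(eK)} .
\end{equation}
\end{theorem}

\begin{proof}
The bound is trivial if $K\le\st\Lambda$. Otherwise, take $B=\lceil\sqrt{\st K/\Lambda}\,\rceil$, which is at most $2\sqrt{\st K/\Lambda}$.

First fix a prior $\nu_0$ and run the learner above. There are $G=\lfloor K/(2BH)\rfloor$ complete rounds and at most one incomplete round. Put $g_n=\E[V_P^*-V_P^{\pi^n}]\in[0,1]$. The index $I_n$ is independent of $P$ and of the data from the first $n$ rounds. Conditioning on $\cF_{n,i}$ and applying Lemma~\ref{lem:imitate} therefore gives
\begin{equation}\label{eq:round}
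g_{n+1}\le\frac1B\sum_{i=1}^B\E\Big[\Delta(\nu_{n,i},\pi^n)+8\sum_{h=1}^He_h(\nu_{n,i},\pi^n)\Big].
\end{equation}
Let $\psi_n=\E\Psi(\nu_{n,B+1})$ for $n\ge1$, and $\psi_0=\psi_{-1}=\Psi(\nu_0)$. The policy $\pi^n$ imitates a posterior from round $n-1$, or the prior if $n=1$. By Lemma~\ref{lem:potential}(c),
\[
\E\Delta(\nu_{n,i},\pi^n)\le\psi_{n-2}-\psi_n ,
\]
and these differences sum to at most $2\Lambda$ over $n$. Now sum \eqref{eq:round} over $n\le G$ and apply Lemma~\ref{lem:key}. Since $\sum_{n\le G}\sum_i\sqrt{\delta_{n,i,h}}\le\sqrt{GB\Lambda}$, we obtain
\[
\sum_{n=1}^Gg_{n+1}\le2\Lambda+8H\Big(G\eta+\frac{G\st}{B}+\sqrt{6\,\st\log(B+1)\,G\Lambda/B}\Big).
\]
The Bayesian regret is at most $2BH(1+\sum_{n\le G}g_{n+1})$. We have $2BHG\le K$ and $2\le3\Lambda$, and also $B+1\le K$ unless $G=0$. So the Bayesian regret is at most
\[
7BH\Lambda+8H\eta K+\frac{8H\st K}{B}+16\sqrt{3H^3\st\Lambda K\log(eK)} .
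\]
By the choice of $B$, the first and third terms add up to at most $22H\sqrt{\st\Lambda K}$. Since $22+16\sqrt3<50$, the bound \eqref{eq:main} holds on average over $P\sim\nu_0$.

It remains to remove the prior. There are finitely many deterministic learners for $K$ episodes. Every learner is a mixture of them, and $\mathrm{Reg}_P(K)$ is linear in the mixture. For $P\in\cP$, let $C_P$ be the compact set of mixtures that satisfy \eqref{eq:main} at $P$. Let $\cP'\subseteq\cP$ be finite. We have shown that every prior on $\cP'$ admits a learner that meets the bound on average. By von Neumann's minimax theorem, $\bigcap_{P\in\cP'}C_P$ is nonempty. By compactness, $\bigcap_{P\in\cP}C_P$ is nonempty as well.
\end{proof}

\begin{remark}\label{rem:step}
Lemma~\ref{lem:star} was applied only to inputs that arise at a common step $h$. Hence $\st(\eta)$ in \eqref{eq:main} may be replaced by the largest size of a star whose inputs all arise at one step. In particular, using a different unknown transition law at each step costs no further factor of $H$.
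\end{remark}

\begin{corollary}\label{cor:pac}
Suppose Assumption~\ref{as:convex} holds, and let $\epsilon\in(0,1)$ and $\delta\in(0,1/3]$. In every system, an $\epsilon$-optimal policy can be found with probability at least $1-\delta$ from
\[
\widetilde O\Big(\frac{H^3(H\log A+\log M)}{\epsilon^2}\;\st\Big(\frac{\epsilon}{48H}\Big)\log\frac1\delta\Big)
\]
episodes.
\end{corollary}

\begin{proof}
Take $\eta=\epsilon/(48H)$ and $K$ with $K/\log(eK)\ge300^2H^3\st(\eta)\Lambda/\epsilon^2$. Then \eqref{eq:main} is at most $K\epsilon/3$. By Markov's inequality, the policy of a uniformly chosen episode is $\epsilon$-optimal with probability at least $2/3$. To reach confidence $1-\delta$, repeat this $O(\log(1/\delta))$ times with $\epsilon/2$ in place of $\epsilon$. Estimate the return of each candidate to within $\epsilon/4$ from $O(\epsilon^{-2}\log(1/\delta))$ episodes, and output the best one.
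\end{proof}

\begin{remark}
The corollary covers discounted MDPs with rewards $r_h\in[0,1]$ that can be restarted from the initial state. Let $\beta=1/(1-\gamma)$, $H=\lceil\beta\log(\beta/\epsilon)\rceil$ and $R=\beta^{-1}\sum_{h\le H}\gamma^{h-1}r_h$. An $(\epsilon/\beta)$-optimal policy for this system, continued arbitrarily, has discounted value within $2\epsilon$ of the optimum at the initial state.
\end{remark}

We now show that the star number is also necessary, for each class separately.

\begin{theorem}\label{thm:lower}
Let $\cP$ be any set of models, let $\epsilon>0$, and suppose that $n:=\st(16\epsilon)\ge400$. There is a system with $H=1$ and at most $n$ actions for which the following holds, with an absolute constant $c_0>0$. If a learner uses $K$ episodes and, for every $P\in\cP$, outputs an $\epsilon$-optimal policy with probability at least $2/3$, then:
\begin{enumerate}
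\item[(a)] $K\ge c_0n$;
\item[(b)] $K\ge c_0n/\epsilon$, if $\cP$ is convex and there is no side information;
\item[(c)] $K\ge c_0n/(\kappa\epsilon^2)$, if $\cP$ is convex and $D_x^2(P,Q)\le\kappa\,d_x(P,Q)^2$ for all $x$ and all $P,Q\in\cP$.
\end{enumerate}
\end{theorem}

For example, the condition in (c) holds with $\kappa=1/p$ if there is no side information and every outcome that is possible at an input has probability at least $p$ under every model.

\begin{proof}
Let $\eta=16\epsilon$ and take an $\eta$-star of size $n$. If $\cP$ is convex, set $Q^j=\bar P+(\eta/t_j)(P^j-\bar P)$. Otherwise, set $Q^j=P^j$. In both cases $Q^j\in\cP$. Put $v_{jl}=d_{x_l}(Q^j,\bar P)$ and $b_{jl}=D^2_{x_l}(Q^j,\bar P)$. Total variation scales linearly along a segment, so
\[
v_{jj}\ge\eta,\qquad\sum_{l\ne j}v_{jl}^2\le v_{jj}^2 .
\]
Moreover, $\sum_lb_{jl}\le\omega$ for every $j$, with the following values of $\omega$. In case (a), $\omega=3$. In case (b), convexity of $D^2_x$ bounds the sum by $(\eta/t_j)(2t_j+t_j^2)$, so $\omega=3\eta$. In case (c), $\omega=2\kappa\eta^2$. It suffices to prove that $K=\Omega(n/\omega)$.

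Each set $O_j=\{l:v_{jl}\ge v_{jj}/2\}$ has at most five elements. Discard every index $l$ that has $\sum_jb_{jl}>4\omega$ or that lies in more than $20$ of the sets $O_j$. Each rule removes at most $n/4$ indices. The remaining set $J$ thus has $|J|\ge n/2\ge200$.

The system has action set $J$. Action $l$ uses the input $x_l$ and earns
\[
\tfrac12\big(1+\mathbf 1\{y\in E_l\}-\bar P_{x_l}(E_l)\big),
\]
where $E_l\subseteq\mathcal Y$ satisfies $Q^l_{x_l}(E_l)-\bar P_{x_l}(E_l)=v_{ll}$. Under $Q^j$ with $j\in J$, action $j$ has mean $1/2+v_{jj}/2$. Any action outside $O_j$ has mean at most $1/2+v_{jj}/4$, so it loses at least $4\epsilon$. An $\epsilon$-optimal policy therefore gives $O_j$ probability at least $3/4$. Let $\hat a$ be drawn from the output policy. Write $\Pr_j$ and $\Pr_0$ for the laws of the whole experiment under $Q^j$ and $\bar P$. We have shown that
\begin{equation}\label{eq:success}
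{\Pr}_j(\hat a\in O_j)\ge1/2\qquad\text{for all }j\in J .
\end{equation}

Let $a_k$ be the action in episode $k$, and put $S_j=\E_0\sum_{k\le K}b_{ja_k}$. Since $\sum_{j\in J}S_j\le4\omega K$, at least half of the $j\in J$ have $S_j\le16\omega K/n$. Since $\sum_{j\in J}\Pr_0(\hat a\in O_j)\le20$, fewer than $80$ indices have $\Pr_0(\hat a\in O_j)>1/4$. Hence some $j\in J$ has both $S_j\le16\omega K/n$ and $\Pr_0(\hat a\in O_j)\le1/4$. Fix this $j$.

Let $(1+\xi_k)^2$, with $\xi_k\ge-1$, be the likelihood ratio of $Q^j$ to $\bar P$ for the observation in episode $k$. Under $\Pr_0$, given the past and $a_k$, the variable $\xi_k$ has mean $-b_{ja_k}/2$ and second moment at most $b_{ja_k}$. Thus
\[
\E_0\sum_k\xi_k^2\le S_j,\qquad\E_0\Big|\sum_k\xi_k\Big|\le S_j/2+\sqrt{S_j}.
\]
Whenever $\sum_k\xi_k^2\le1/4$, the full likelihood ratio $Z=\prod_k(1+\xi_k)^2$ is at least $\exp(2\sum_k\xi_k-2\sum_k\xi_k^2)$. By Markov's inequality, there is an absolute constant $c_1>0$ such that $S_j\le c_1$ implies $\Pr_0(Z\ge0.9)\ge0.9$. In that case
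\[
{\Pr}_j(\hat a\notin O_j)\ge\E_0\big[Z\,\mathbf 1\{\hat a\notin O_j\}\big]\ge0.9\,(0.75-0.1)>1/2,
\]
which contradicts \eqref{eq:success}. Hence $16\omega K/n>c_1$.
\end{proof}

To compare the two theorems, let $K^*(\epsilon)$ be the number of episodes needed to find an $\epsilon$-optimal policy with probability $2/3$, in the hardest system with horizon at most $H$ and at most $A$ actions. For every convex class that satisfies the noise condition in (c), and whenever $400\le\st(16\epsilon)\le A$,
\[
\frac{c_0}{\kappa}\cdot\frac{\st(16\epsilon)}{\epsilon^2}\;\le\;K^*(\epsilon)\;\le\;\widetilde O\Big(H^4\log A\cdot\frac{\st(\epsilon/(48H))}{\epsilon^2}\Big).
\]
Without the noise condition, both bounds remain linear in the star number, but their powers of $\epsilon$ differ.

\section{Illustrative Examples of the Star Number Approach}

In this section, we bound the star number for several structures. Each bound applies to every system built around the structure. We begin with a tool for the case in which inputs carry information about one another.

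Say that an input $x'$ \emph{reveals} $x$ if a known, possibly random, map turns the observation at $x'$ into a variable distributed as the outcome at $x$. For given maps these requirements are linear in $P$, so the set of all models that satisfy them is convex.

\begin{lemma}\label{lem:graph}
Let $\alpha$ be the largest size of a set of inputs in which no input reveals another. Then $\st(0)\le3\alpha$.
\end{lemma}

\begin{proof}
Given a star of size $n$, draw an arc $l\to j$, for $l\ne j$, if $x_l$ equals or reveals $x_j$. By data processing, each such arc has $D^2_{x_l}(P^j,\bar P)\ge t_j^2>0$. Hence every index has in-degree at most one. Every subgraph then has no more edges than vertices, so it has a vertex of degree at most two. The graph is therefore $3$-colorable, and its largest color class shows that $n/3\le\alpha$.
\end{proof}

\begin{example}[Feedback graphs]
Consider an MDP with a known directed graph on its state-action pairs. Visiting a pair also shows a transition from each of its out-neighbors, with an arbitrary joint law. If the graph has independence number $\alpha$, then Lemma~\ref{lem:graph} and Theorem~\ref{thm:upper} give regret
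\[
\widetilde O\big(H^2\sqrt{\alpha K\log A}\big).
\]
Dann et al.~\cite{dann} proved a lower bound that scales with $\sqrt{\alpha K}$. Their upper bound scales with $\sqrt{\mu K}$, where $\mu$ is the size of the largest induced acyclic subgraph, and has a further term that grows with the number of possible next states. For a total order, $\alpha=1$ while $\mu$ is the number of all pairs. Our bound closes this gap in the graph parameter for fixed or i.i.d.\ initial states, at the price of a higher power of $H$.
\end{example}

\begin{example}[Censored demand]
A store with stock $x$ observes only its sales $\min\{x,\xi\}$. The demand $\xi$ is i.i.d.\ with an arbitrary unknown law on a finite set. A larger stock reveals a smaller one, so $\alpha=1$. The regret in normalized profit, measured against the true optimal policy, is therefore $\widetilde O(H^2\sqrt{K\log A})$. Lead times, perishability and fixed ordering costs change only the system, so the same bound holds for all of them. The bound of \cite{wan} for unobserved demand is linear in an effective dimension, which can be as large as the support of $\xi$. The eluder dimension also grows with the support: the constant demands $x-1$ and $x$ agree at all stocks below $x$ and differ at $x$.
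\end{example}

\begin{example}[Linear structure]
Suppose there is no side information, and that $P_x(y)=\sum_{i=1}^m\theta_i\phi_i(x,y)$ with known $\phi$ and unknown $\theta$. This is the parametrization of \cite{shen} with linear maps, except that no direct observation of the parameters is assumed. The class of all such models is convex, and we claim that $\st(0)\le2m$.

Given a star of size $n$, choose sets $E_j$ with $P^j_{x_j}(E_j)-\bar P_{x_j}(E_j)=t_j$, and put
\[
\Gamma_{jl}=\big(P^j_{x_l}(E_l)-\bar P_{x_l}(E_l)\big)/t_j .
\]
This matrix has rank at most $m$, trace $n$ and squared Frobenius norm at most $2n$. The inequality $(\operatorname{tr}\Gamma)^2\le\operatorname{rank}(\Gamma)\|\Gamma\|_F^2$ gives $n\le2m$. For linear MDPs, where $P_x(y)=\sum_{i\le m}\phi_i(x)\theta_i(y)$, the same proof works with $E_j$ in place of $E_l$.

In both cases the regret is $\widetilde O(H^2\sqrt{mK\log A})$, whereas the bounds of \cite{zhou,he} scale with $m\sqrt K$. The lower bound of order $m\sqrt K$ in \cite{zhou} uses exponentially many actions. It shows that the factor $\log A$ in \eqref{eq:main} cannot be dropped.
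\end{example}

\begin{example}[Monotone response]
Customers accept a posted price $x$ with a probability $p(x)$ that is only known to be nonincreasing. Those who accept may then join a queue, or draw down an inventory, with any known dynamics. We claim that $\st(\eta)\le8\lceil2/\eta\rceil$.

Divide $[0,1]$ into $\lceil2/\eta\rceil$ intervals of length at most $\eta/2$. Group the indices of a star by the interval that contains $\bar p(x_j)$ and by the sign of $p^j(x_j)-\bar p(x_j)$. In a group with positive sign, let $j$ have the highest price. Every other $l$ in the group satisfies
\[
p^j(x_l)\ge p^j(x_j)=\bar p(x_j)+t_j>\bar p(x_l)+t_j/2 .
\]
So the group has at most four members. Groups with negative sign are treated in the same way, using the lowest price.

Optimizing $\eta$ in \eqref{eq:main} gives regret $\widetilde O(H^{5/3}(\log A)^{1/3}K^{2/3})$, with no smoothness assumption. The exponent $2/3$ is already necessary for static pricing \cite{kl}.
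\end{example}

The last example shows that without convexity the star number alone is not enough.

\begin{example}[The term $\log M$ is necessary]
By the Gilbert--Varshamov bound, there is a set of $M\ge e^{m/8}$ vectors $\theta\in\{0,1\}^m$, any two of which differ in at least $m/4$ coordinates. Under the model $\theta$, the input $i\in[m]$ has outcome $\theta_i$ and side information $(I,\theta_I)$, with $I$ uniform on $[m]$. The system first draws $i$ uniformly from a known input. The agent then guesses $\theta_i$, the input $i$ is used, and the return is $1$ if the guess equals the outcome.

Distinct models have $D_i^2\ge1/2$ at every input $i$. If a star of size $n$ contains distinct models $P^1$ and $P^2$, then $D^2_{x_l}(P^1,\bar P)+D^2_{x_l}(P^2,\bar P)\ge1/4$ for each $l\ge3$. Summing over $l$ gives $(n-2)/4\le2$. If all its models coincide, the index with the smallest $t_j$ shows that $n\le2$. Hence $\st(0)\le10$.

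On the other hand, for $\epsilon<1/8$ an $\epsilon$-optimal policy determines $\theta$, and each episode shows only two bits that depend on $\theta$. For a uniformly random $\theta$, the probability of success after $K$ episodes is thus at most $4^K/M$. So $\Omega(\log M)$ episodes are needed.
\end{example}

\section{Conclusion}

We have shown that the star number measures the cost of learning under convex structural information. It bounds the sample complexity of online RL in every system built around the structure, and some system requires a proportional number of episodes. The number of states and the covering number of the model class play no separate role. Not knowing which of $M$ convex structures holds is accounted for by the star number of their union and a term $\log M$.

The results have several limitations. The learner comes from a minimax argument and is not computationally efficient. The regret bound holds in expectation and does not allow adversarial initial states. The upper and lower bounds differ by a polynomial in $H$, by a factor of order $H$ in the scale at which $\st$ is evaluated, and by powers of $\epsilon$ when the noise condition fails. Finally, the characterization concerns the hardest system for a given structure, and a particular system may be much easier. Finding the sharp dependence on the horizon, and efficient learners for structures such as feedback graphs and censored demand, are natural next problems.

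\begin{thebibliography}{99}
\small

\bibitem{shen} J. Shen, K. Kuwaranancharoen, R. Ayoub, P. Mercati, and S. Sundaram, ``On the benefits of leveraging structural information in planning over the learned model,'' arXiv:2303.08856, 2023.

\bibitem{azar} M. G. Azar, R. Munos, and H. J. Kappen, ``Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model,'' \emph{Machine Learning}, 2013.

\bibitem{zurek} M. Zurek and Y. Chen, ``Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL,'' arXiv:2611.19566, 2026.

\bibitem{zhou} D. Zhou, Q. Gu, and C. Szepesv\'ari, ``Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes,'' in \emph{COLT}, 2021.

\bibitem{he} J. He, H. Zhao, D. Zhou, and Q. Gu, ``Nearly minimax optimal reinforcement learning for linear Markov decision processes,'' in \emph{ICML}, 2023.

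\bibitem{hu} H. Hu and D. Simchi-Levi, ``Minimax regret for Sobolev kernel-based reinforcement learning,'' arXiv:2610.34045, 2026.

\bibitem{wan} J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright, ``Exploiting exogenous structure for sample-efficient reinforcement learning,'' arXiv:2409.14557.

\bibitem{dann} C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan, ``Reinforcement learning with feedback graphs,'' in \emph{NeurIPS}, 2020.

\bibitem{osband} I. Osband and B. Van Roy, ``Model-based reinforcement learning and the eluder dimension,'' in \emph{NeurIPS}, 2014.

\bibitem{ayoub} A. Ayoub, Z. Jia, C. Szepesv\'ari, M. Wang, and L. F. Yang, ``Model-based reinforcement learning with value-targeted regression,'' in \emph{ICML}, 2020.

\bibitem{wang} Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun, ``Model-based RL as a minimalist approach to horizon-free and second-order bounds,'' in \emph{ICLR}, 2025.

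\bibitem{dec} D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, ``The statistical complexity of interactive decision making,'' arXiv:2112.13487.

\bibitem{adv} D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan, ``On the complexity of adversarial decision making,'' in \emph{NeurIPS}, 2022.

\bibitem{frac} F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, ``Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability,'' in \emph{NeurIPS}, 2024.

\bibitem{hybrid} H. Liu, C.-Y. Wei, and J. Zimmert, ``Decision making in hybrid environments: A model aggregation approach,'' in \emph{COLT}, 2025.

\bibitem{hy} S. Hanneke and L. Yang, ``Minimax analysis of active learning,'' \emph{Journal of Machine Learning Research}, 2015.

\bibitem{frsx} D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu, ``Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective,'' in \emph{COLT}, 2021.

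\bibitem{rvr} D. Russo and B. Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{Journal of Machine Learning Research}, 2016.

\bibitem{bubeck} S. Bubeck, O. Dekel, T. Koren, and Y. Peres, ``Bandit convex optimization: $\sqrt T$ regret in one dimension,'' in \emph{COLT}, 2015.

\bibitem{ls} T. Lattimore and C. Szepesv\'ari, ``An information-theoretic approach to minimax regret in partial monitoring,'' in \emph{COLT}, 2019.

\bibitem{bongole} R. Bongole, A. Gouverneur, B. Rodr\'iguez-G\'alvez, T. J. Oechtering, and M. Skoglund, ``Information-theoretic minimax regret bounds for reinforcement learning based on duality,'' arXiv:2410.16013, 2024.

\bibitem{vapor} J. Tarbouriech, T. Lattimore, and B. O'Donoghue, ``Probabilistic inference in reinforcement learning done right,'' in \emph{NeurIPS}, 2023.

\bibitem{hlw} D. Haussler, N. Littlestone, and M. K. Warmuth, ``Predicting $\{0,1\}$-functions on randomly drawn points,'' \emph{Information and Computation}, 1994.

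\bibitem{kl} R. Kleinberg and T. Leighton, ``The value of knowing a demand curve: Bounds on regret for online posted-price auctions,'' in \emph{FOCS}, 2003.

\end{thebibliography}

\end{document}
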